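\documentclass[envcountsame]{llncs}

\usepackage[UKenglish]{babel}
\usepackage{amsmath,mathtools,amssymb}
\usepackage{enumitem}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\states}{\mathcal{X}}
\newcommand{\Tset}{\mathfrak{T}}
\newcommand{\Qset}{\mathfrak{Q}}
\newcommand{\est}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\prev}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\step}{\delta^{(m)}}

\title{The Domain of Attraction of the Imprecise Gamma Estimator for the Rate Matrix of a Continuous-Time Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Domain of Attraction of the Imprecise Gamma Estimator}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We study set-valued estimators for the rate matrix of a continuous-time Markov chain that arise from ever finer discretisations of time. Krak, Erreygers and De Bock proved that the Imprecise Dirichlet Model leads in this way to the posterior means of a set of improper Gamma priors. We allow an arbitrary set of priors on the transition matrix and an arbitrary compact set of Gamma hyperparameters, and give a necessary and sufficient condition for this limit relation: the rate hyperparameters vanish, the shapes form a convex set, and the priors vary regularly at the identity matrix with this convex set as their index. The same condition forces the extreme posteriors to become products of Gamma distributions, and it determines the limiting lower and upper distribution functions of the rates. For the Imprecise Dirichlet Model itself, we show that the posteriors converge in total variation, uniformly over the priors, and we find the exact order of the error.
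\end{abstract}

\section{Introduction}

A homogeneous continuous-time Markov chain (CTMC) on a finite state space is governed by its rate matrix $Q$~\cite{norris}. Bayesian estimation of $Q$ usually starts from a product of Gamma priors; see e.g.~\cite{bladt}. An imprecise probabilistic analysis~\cite{walley91} uses a set of such priors, and it then has to justify the choice of this set.

Krak, Erreygers and De Bock~\cite{krak} found a justification in discrete time. They sample the observed path on a grid, estimate the transition matrix of the sampled chain with the Imprecise Dirichlet Model (IDM)~\cite{walley96}, and rescale the result. Their main theorem says that, as the grid is refined, the set of posterior means converges to the set $\est_s$ produced by a particular family of improper Gamma priors. Its proof relies on the closed form of a Dirichlet mean. It therefore does not tell us which features of the limit are due to the IDM, which is only one of several available models; see e.g.~\cite{mangili}.

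In this work we determine \emph{all} the sets of priors for which such a theorem holds. We assume no conjugacy, no independence between rows and no densities. Our main result, Theorem~\ref{thm:main}, gives a necessary and sufficient condition for the convex hull of the posterior means to converge to $\est_s$, or to any other estimator that is based on a compact set of Gamma hyperparameters. We then strengthen the conclusion. Theorem~\ref{thm:posteriors} shows that the same condition yields convergence of the extreme posteriors and of the lower and upper distribution functions of the rates. Theorem~\ref{thm:rate} gives a total variation bound of optimal order for the IDM.

Apart from~\cite{krak}, the closest statistical results that we know of concern a single prior. Bochkina and Green~\cite{bochkina} obtain Gamma limits, in total variation, for posteriors at the boundary of the parameter space, assuming that the prior density behaves like a power there. Fudenberg, He and Imhof~\cite{fudenberg} bound multinomial posterior means under a similar assumption. In the converse direction, exactly linear posterior means are known to characterise conjugate priors~\cite{diaconis79,dytso}. For one prior and one shape vector, Theorem~\ref{thm:main} is a relative of Karamata's Tauberian theorem~\cite{bingham}, of which multivariate, dominated and uniform versions exist~\cite{resnick,dehaan,cristadoro}. In our setting the index is a convex set, and the individual priors need not vary regularly or have a limiting posterior. We only know that their posterior means eventually lie near a given set, and the structure of the priors has to be recovered from these inequalities. All proofs are collected in the appendix.

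\section{Markov Chains and Their Observations}

Let $\states$ be a finite set with at least two states, and let $E\coloneqq\{(x,y)\in\states^2:x\neq y\}$ be the set of transitions. A \emph{rate matrix} has non-negative off-diagonal elements and zero row sums. We identify it with the vector $q$ of its off-diagonal elements, so that the set of rate matrices is $\Qset\coloneqq\reals_{\geq0}^E$. The set of row-stochastic matrices, or \emph{transition matrices}, is denoted by $\Tset$. We likewise identify $T\in\Tset$ with its off-diagonal part $\theta\in\Qset$. The identity matrix $I$ then corresponds to $\theta=0$, and the rate matrix $(T-I)/\delta$ to $\theta/\delta$. We put
\[
\tau(\theta)\coloneqq\prod_{x\in\states}T(x,x).
\]

Products, quotients and exponentials of vectors are taken coordinate-wise, and $u\cdot q$ is the inner product. We write $|q|\coloneqq\sum_{i\in E}q_i$ and $q^n\coloneqq\prod_{i\in E}q_i^{n_i}$, with $0^0=1$. The indicator vector of $J\subseteq E$ is $\one_J$, and $\one\coloneqq\one_E$. A vector $d$ indexed by $\states$ is also regarded as a vector indexed by $E$, through $d_{xy}\coloneqq d_x$.

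An \emph{observation} is a finite family of c\`adl\`ag paths $[0,t_{\max}]\to\states$, regarded as independent runs of one chain from given initial states. Its statistics are the total number $n_{xy}$ of jumps from $x$ to $y$ and the total time $d_x$ spent in $x$. As in~\cite{krak}, where the family consists of one path, we require that $d_x>0$ for all $x$. The \emph{support} of an observation is the set $\{i\in E:n_i>0\}$. A \emph{complete path} is an observation that consists of a single path and has support $E$.

\section{Continuous-Time Estimators}

The likelihood of $q\in\Qset$ is $q^ne^{-d\cdot q}$. Take a possibly improper prior with density $q^{\alpha-\one}e^{-\beta\cdot q}$, with shapes $\alpha\in\reals_{\geq0}^E$ and rates $\beta\in\reals_{\geq0}^{\states}$. Its posterior is a product of Gamma distributions, where a Gamma distribution with shape zero is read as the point mass at zero. A non-empty compact set $H$ of hyperparameters thus gives the set of posterior means
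\[
\est_H\coloneqq\Bigl\{\frac{n+\alpha}{d+\beta}:(\alpha,\beta)\in H\Bigr\},
\]
which we call an \emph{imprecise Gamma estimator}. If $H=C\times\{0\}$, we write $\est_C=(n+C)/d$ instead, and we denote the corresponding posteriors by
\[
\Gamma_\alpha\coloneqq\bigotimes_{i\in E}\mathrm{Gamma}(n_i+\alpha_i,d_i).
\]
The estimator $\est_s$ of~\cite{krak} corresponds to the set of shapes
\[
C_s\coloneqq\Bigl\{\alpha\in\reals_{\geq0}^E:\sum_{y\neq x}\alpha_{xy}\leq s\text{ for all }x\in\states\Bigr\}.
\]

\section{Discrete-Time Estimators and Their Limits}

For $m\in\nats$, sample every path of the observation at the multiples of $\step\coloneqq t_{\max}/m$, and let $n^{(m)}_{xy}$ count the steps from $x$ to $y$. For all large $m$,
\begin{equation}\label{eq:counts}
n^{(m)}_{xy}=n_{xy}\quad(x\neq y)
\qquad\text{and}\qquad
\step n^{(m)}_{xx}=d_x+O(1/m);
\end{equation}
compare the appendix of~\cite{krak}. Indeed, each step eventually contains at most one jump, and a sojourn of length $t$ contains $t/\step$ grid points, up to an error of at most one.

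\subsection{Estimators from Arbitrary Sets of Priors}

By a \emph{set of priors} we mean a non-empty set $\Pi$ of probability measures on $\Tset$, each of which gives positive mass to the set $\mathrm{int}(\Tset)$ of strictly positive matrices. This ensures that all posteriors exist. For $\pi\in\Pi$, let $P^{(m)}_\pi$ be the posterior distribution of $(T-I)/\step$ under the likelihood $\prod_{x,y}T(x,y)^{n^{(m)}_{xy}}$, and let $\hat q^{(m)}_\pi$ be its mean. Our discrete-time estimator is
\[
\est^{(m)}_\Pi\coloneqq\operatorname{conv}\bigl\{\hat q^{(m)}_\pi:\pi\in\Pi\bigr\}.
\]
Taking the convex hull does not affect lower and upper posterior expectations of linear functions of $Q$, and it is redundant if $\Pi$ is convex.

It is also redundant for the IDM with strength $s>0$. This is the set of all priors $\pi_A$, $A\in\mathrm{int}(\Tset)$, under which the rows $T(x,\cdot)$ are independent and Dirichlet distributed with parameters $sA(x,\cdot)$. For this set, the theorem of~\cite{krak} states that $\est^{(m)}_\Pi\to\est_{C_s}$ for every observation that consists of one path. Here and below, limits of sets are Painlev\'e--Kuratowski limits~\cite{rockafellar}.

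\subsection{Regular Sets of Priors}

A \emph{box} is a set $\prod_{i\in E}[\underline b_i,\overline b_i]$ with $0\leq\underline b_i<\overline b_i<\infty$, and $U\coloneqq[0,1]^E$ is the unit box. For $J\subseteq E$, let
\[
\pi^J(\mathrm d\theta)\coloneqq\theta^{\one_J}\,\pi(\mathrm d\theta).
\]
Up to normalisation, this is $\pi$ updated with one occurrence of each transition in $J$. We view it as a measure on $\Qset$.

\begin{definition}[Regular Set of Priors]
Let $C\subseteq\reals_{\geq0}^E$ be non-empty, compact and convex. A set of priors $\Pi$ is \emph{$C$-regular on} $J\subseteq E$ if the following two conditions hold.
\begin{enumerate}[label=\textup{(R\arabic*)},leftmargin=*]
\item\label{R1} For every box $B$ and every $\lambda\in\reals_{>0}^E$,
\[
\lim_{\delta\downarrow0}\,\sup_{\pi\in\Pi}\frac{\pi^J(\delta\lambda B)}{\pi^J(\delta B)}=\max_{\alpha\in C}\lambda^{\one_J+\alpha},
\]
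where a quotient with denominator zero counts as $+\infty$.
\item\label{R2} There is some $N\in\nats$ such that, for every $\delta>0$,
\[
\inf_{\pi\in\Pi}\frac{\pi^J(\delta U)}{\int\tau^N\dd\pi^J}>0.
\]
\end{enumerate}
It is \emph{$C$-regular} if it is $C$-regular on every $J\subseteq E$.
\end{definition}

Condition~\ref{R1} is a form of regular variation at $I$, with the set $C$ as its index. For $C=C_s$, its right-hand side equals $\lambda^{\one_J}\prod_x\max\{1,\max_{y\neq x}\lambda_{xy}\}^s$. Condition~\ref{R2} keeps the mass near $I$ from becoming negligible as $\pi$ varies. It follows from~\ref{R1} if $\Pi$ is finite.

\begin{example}\label{ex:idm}
Let each $\pi\in\Pi$ have a density proportional to $\theta^{\alpha_\pi-\one}w_\pi(\theta)$, where the $\alpha_\pi\in\reals_{>0}^E$ form a bounded set with closed convex hull $C$. Suppose that, uniformly in $\pi$, the function $w_\pi$ tends to $1$ at $\theta=0$ and $\tau^Nw_\pi$ is bounded. The quotient in~\ref{R1} is then $\lambda^{\one_J+\alpha_\pi}(1+o(1))$, uniformly in $\pi$. For small $\delta$, the quotient in~\ref{R2} is at least a constant times $\delta^{|\one_J+\alpha_\pi|}$. Hence $\Pi$ is $C$-regular. In particular, the IDM is $C_s$-regular: take $w_{\pi_A}=\prod_xT(x,x)^{sA(x,x)-1}$ and $N=1$.
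\end{example}

\begin{example}\label{ex:other}
Adding mixtures of its members to $\Pi$ changes neither the supremum in~\ref{R1} nor the infimum in~\ref{R2}, so the rows may be dependent. Densities are not needed either. Draw $\theta$ from $\pi_A$ and, if $|\theta|\leq1/2$, round each $\theta_i$ down to the reciprocal of an integer. This multiplies $\theta_i$ by $1+O(\theta_i)$. Uniformly in $A$, it therefore changes $\pi_A^J(\delta B)$ by a factor $1+O(\delta)$ and $\int\tau\dd\pi_A^J$ by a bounded factor. The resulting priors are purely atomic near $I$, and they form a $C_s$-regular set.
\end{example}

\begin{example}\label{ex:bad}
Fix $i\in E$ and $\epsilon\in(0,1)$, multiply every density in the IDM by $1+\epsilon\sin(\log\theta_i)$, and normalise. If $B=[1,2]^E$ and $\log\lambda_i$ is half a period of the sine, then the supremum in~\ref{R1} oscillates as $\delta\downarrow0$. This set is thus not $C$-regular on any $J$, for any $C$, however small $\epsilon$ may be.
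\end{example}

\subsection{Limit Theorems}

Our main result says that regularity is exactly what the limit relation requires.

\begin{theorem}\label{thm:main}
Let $\Pi$ be a set of priors and $H$ a non-empty compact set of hyperparameters.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $\est^{(m)}_\Pi\to\est_H$ for every observation if and only if $H=C\times\{0\}$ for a convex set $C$ and $\Pi$ is $C$-regular.
\item $\est^{(m)}_\Pi\to\est_H$ for every complete path if and only if $H=C\times\{0\}$ for a convex set $C$ and $\Pi$ is $C$-regular on $E$.
\end{enumerate}
In both cases the convergence also holds in the Hausdorff distance.
\end{theorem}

By Example~\ref{ex:idm}, the theorem of~\cite{krak} for $s>0$ is one instance of the sufficiency in~(i). (For $s=0$ that theorem reduces to the convergence of the maximum likelihood estimator.) For the necessity in~(i), observations with several paths cannot be avoided: an atom of the prior at $I$ matters for~\ref{R1} with $J=\emptyset$, but no single path that visits every state can detect it. Part~(ii) is a characterisation that involves single paths only.

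Theorem~\ref{thm:main} refers to posterior means alone. Nevertheless, its condition also controls the shape of the posteriors.

\begin{theorem}\label{thm:posteriors}
Fix an observation, and let $\Pi$ be $C$-regular on its support.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For every extreme point $\alpha$ of $C$ there are $\pi_m\in\Pi$ with $\hat q^{(m)}_{\pi_m}\to(n+\alpha)/d$. For every such sequence, $P^{(m)}_{\pi_m}$ converges weakly to $\Gamma_\alpha$.
\item Let $F\subseteq E$ and $S\coloneqq\sum_{i\in F}d_iq_i$. For every $z>0$,
\[
\lim_{m\to\infty}\inf_{\pi\in\Pi}P^{(m)}_\pi(S\leq z)=\min_{\alpha\in C}\Gamma_\alpha(S\leq z),
\]
and the same holds with $\sup$ and $\max$ in place of $\inf$ and $\min$.
\end{enumerate}
\end{theorem}

For the IDM we can treat all events at once, with an explicit error. Let $\|P-P'\|\coloneqq\sup_W|P(W)-P'(W)|$, where $W$ ranges over the Borel sets.

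\begin{theorem}\label{thm:rate}
Fix an observation and $s>0$. Put $\sigma_x\coloneqq s+\sum_{y\neq x}n_{xy}$ and $M_x\coloneqq\sigma_x+n^{(m)}_{xx}-1$. Let $m$ be so large that the first equality in~\eqref{eq:counts} holds and $M_x>\sigma_x$ for all $x$. Then, for all $A\in\mathrm{int}(\Tset)$, with $\alpha$ the off-diagonal part of $sA$,
\[
\bigl\|P^{(m)}_{\pi_A}-\Gamma_\alpha\bigr\|\leq\sum_{x\in\states}\biggl(\frac{\sigma_x}{M_x}+\frac{\sqrt{\sigma_x}}{2}\,\Bigl|\log\frac{\step M_x}{d_x}\Bigr|\biggr)=O(1/m).
\]
Moreover, $\liminf_{m\to\infty}m\,\|P^{(m)}_{\pi_A}-\Gamma_\alpha\|>0$ for every $A\in\mathrm{int}(\Tset)$.
\end{theorem}

\section{Discussion}

We have characterised the sets of discrete-time priors that lead to an imprecise Gamma estimator. This separates the two hyperparameter choices in~\cite{krak}. The choice $\beta=0$ does not depend on the IDM, since no fixed set of priors leads to any other value. The set of shapes $C_s$ does depend on the priors, but only through their scaling near the identity matrix. Example~\ref{ex:other} shows that very different sets share this scaling, and Example~\ref{ex:bad} shows that a uniformly small change of the densities can destroy it.

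The results also go beyond point estimation. Let $x\in\states$, let $\emptyset\neq Y\subseteq\states\setminus\{x\}$, and put $k\coloneqq\sum_{y\in Y}n_{xy}$. By Theorem~\ref{thm:posteriors}, under every $C_s$-regular set of priors the lower and upper distribution functions of $\sum_{y\in Y}q_{xy}$ converge on $\reals_{>0}$ to those of $\mathrm{Gamma}(k+s,d_x)$ and $\mathrm{Gamma}(k,d_x)$. Any model that reproduces $\est_s$ for all observations must therefore reproduce these bounds as well. For the IDM, Theorem~\ref{thm:rate} covers the lower and upper expectations of all measurable functions $\Qset\to[0,1]$, with one error bound of order $1/m$.

We have kept $\Pi$ fixed while the grid is refined, and we have only considered limits of the form $\est_H$. We do not classify other limits.

\appendix

\section{Proofs of the Limit Theorems}

We use two standard facts about non-empty bounded convex subsets of $\reals^E$; see~\cite[Chap.~4]{rockafellar} and~\cite[Sect.~1.8]{schneider}. First, a Painlev\'e--Kuratowski limit of such sets is convex. Secondly, for a non-empty compact convex limit, Painlev\'e--Kuratowski convergence, Hausdorff convergence and point-wise convergence of the support functions are equivalent.

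In the lemmas, $J\subseteq E$ and a non-empty compact convex set $C\subseteq\reals_{\geq0}^E$ are fixed, and
\[
h(u)\coloneqq\max_{\alpha\in C}u\cdot(\one_J+\alpha)\qquad\text{for }u\in\reals^E.
\]
For $\lambda=e^u$, the right-hand side of~\ref{R1} is thus $e^{h(u)}$. Boundaries, continuity and vague convergence refer to the space $\Qset$.

\subsection{Admissible Measures}

We first describe the continuous-time priors whose posterior means always lie in $\est_C$. Condition~(b) below is a weak, multivariate form of the bound on the logarithmic derivative in Walley's bounded derivative model~\cite{walley97}.

Call a Radon measure $\nu$ on $\Qset$ \emph{tempered} if it is non-zero and $\nu(rU)$ grows at most polynomially in $r$. Let $\mathcal G$ be the set of smooth functions on $\reals^E$ that, together with their gradients, decay exponentially on $\Qset$. Let $\mathcal G_+$ consist of its non-negative members with compact support. For $g\in\mathcal G$, put
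\[
D_ug\coloneqq\sum_{i\in E}u_iq_i\,\partial_ig
\qquad\text{and}\qquad
\Lambda_u(g)\coloneqq\int\bigl(h(u)g+D_ug\bigr)\dd\nu.
\]
In particular, for $k\in\nats_0^E$ and $d\in\reals_{>0}^E$,
\begin{equation}\label{eq:monomial}
\Lambda_u(q^ke^{-d\cdot q})=\int\bigl(h(u)+u\cdot(k-dq)\bigr)q^ke^{-d\cdot q}\dd\nu.
\end{equation}

\begin{lemma}\label{lem:admissible}
For a tempered measure $\nu$, the following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $\nu(e^uW)\leq e^{h(u)}\nu(W)$ for all $u\in\reals^E$ and all Borel sets $W$;
\item there is a Borel map $a:\Qset\to C$ such that, for all $u\in\reals^E$ and $g\in\mathcal G$,
\[
-\int D_ug\dd\nu=\int u\cdot(\one_J+a)\,g\dd\nu;
\]
\item $\Lambda_u(q^ke^{-t|q|})\geq0$ for all $u\in\reals^E$, $k\in\nats_0^E$ and $t>1$.
\end{enumerate}
If they hold and $u$ is fixed, then \textup{(a)} is an equality for all $W$ if and only if $u\cdot(\one_J+a)=h(u)$ holds $\nu$-almost everywhere.
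\end{lemma}

We call a tempered measure that satisfies (a)--(c) \emph{admissible}, and we call it \emph{$u$-extremal} in the case of equality.

\begin{proof}
We compare each statement with
\begin{enumerate}[label=(d),leftmargin=*]
\item $\Lambda_u(g)\geq0$ for all $u\in\reals^E$ and $g\in\mathcal G_+$.
\end{enumerate}
For $g\in\mathcal G_+$, let $g_r(q)\coloneqq g(e^{-ru}q)$. Then
\begin{equation}\label{eq:flow}
\frac{\mathrm d}{\mathrm dr}\Bigl(e^{-rh(u)}\int g_r\dd\nu\Bigr)=-e^{-rh(u)}\Lambda_u(g_r).
\end{equation}
Since $h(ru)=rh(u)$ for $r\geq0$, statement~(a) says that on $r\geq0$ the expression in brackets never exceeds its value at $r=0$. Evaluating~\eqref{eq:flow} at $r=0$ shows that (a) implies~(d), and integrating it over $[0,1]$ gives the converse. It also shows that, under~(d), equality holds in~(a) for all $W$ if and only if $\Lambda_u$ vanishes on $\mathcal G_+$.

Assume~(d). Each $\Lambda_u$ is then a positive distribution, and hence a Radon measure. Because $\Lambda_u+\Lambda_{-u}=(h(u)+h(-u))\nu$, it has a bounded density with respect to $\nu$. Applying this to the unit vectors and using the linearity of $D_u$ in $u$, we find a bounded Borel map $a:\Qset\to\reals^E$ that satisfies the identity in~(b) for compactly supported $g$. The density of $\Lambda_u$ is then $h(u)-u\cdot(\one_J+a)$. Outside one null set it is non-negative for all rational $u$, so $a\in C$ almost everywhere, and we may assume that this holds everywhere. As $\nu$ is tempered, the identity extends to $\mathcal G$ by smooth cut-offs. This proves~(b), and the formula for the density also proves the last claim of the lemma.

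Clearly (b) implies~(c). To see that (c) implies~(d), we use the approximation operators of Sz\'asz~\cite{szasz}. For $g\in\mathcal G_+$, $t>1$ and $q\in\Qset$, let $g^{[t]}(q)\coloneqq\prev[g(Y/t)]$, where the $Y_i$ are independent Poisson variables with means $tq_i$. This is a finite non-negative combination of the functions in~(c), so $\Lambda_u(g^{[t]})\geq0$. Furthermore,
\[
\partial_ig^{[t]}(q)=t\,\prev\bigl[g\bigl((Y+\one_{\{i\}})/t\bigr)-g(Y/t)\bigr].
\]
By the law of large numbers, $g^{[t]}\to g$ and $\partial_ig^{[t]}\to\partial_ig$ point-wise as $t\to\infty$. If $g$ vanishes for $|q|>R$, then both functions are bounded in absolute value by a constant times
\[
\prob(|Y|\leq tR)\leq e^R\,\prev\bigl[e^{-|Y|/t}\bigr]=e^{R-t(1-e^{-1/t})|q|}\leq e^{R-|q|/2}.
\]
Dominated convergence now gives $\Lambda_u(g)\geq0$.\qed
\end{proof}

For a tempered $\nu$ and an observation with $n\geq\one_J$, we write $P_\nu$ for the probability measure proportional to $q^{n-\one_J}e^{-d\cdot q}\,\nu(\mathrm dq)$, provided that the latter is non-zero.

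\begin{lemma}\label{lem:properties}
Let $\nu$ be admissible.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Hyperplanes that miss the origin are $\nu$-null, as are the sets $\{q_i=0\}$ with $i\in J$.
\item Every box with $\underline b_i=0$ for all $i\notin J$ has positive measure.
\item For an observation with support $J$, the measure $P_\nu$ exists and has the same null sets as $\nu$. If $g$ is smooth, and $g$ and its gradient are bounded on $\Qset$, then
\begin{equation}\label{eq:stein}
\int\bigl(q_i\,\partial_ig+(n_i+a_i-d_iq_i)g\bigr)\dd P_\nu=0\qquad\text{for all }i\in E.
\end{equation}
The mean of $P_\nu$ is $(n+\bar a)/d\in\est_C$, where $\bar a\coloneqq\int a\dd P_\nu$. Finally, $u\cdot\bar a=\max_{\alpha\in C}u\cdot\alpha$ if and only if $\nu$ is $u$-extremal.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:admissible}(a), the sets $W$ and $e^uW$ are either both null or both not. If a hyperplane $W$ that misses the origin had positive measure, then so would the uncountably many disjoint sets $rW$, $r>0$, contradicting $\sigma$-finiteness. If $i\in J$ and $W\subseteq\{q_i=0\}$ is bounded, take $u=-\one_{\{i\}}$. Then $e^uW=W$ and $h(u)\leq-1$, so $\nu(W)=0$. This proves~(i).

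If $B$ is a box as in~(ii), then countably many sets $e^uB$ cover $\{q:q_i>0\text{ for all }i\in J\}$. This set carries $\nu$, so $B$ is not null.

In~(iii), the function $q^{n-\one_J}e^{-d\cdot q}$ is positive almost everywhere by~(i). Applying Lemma~\ref{lem:admissible}(b) to its product with $g$, with $u=\one_{\{i\}}$, gives~\eqref{eq:stein}. The choice $g=1$ gives the mean. The last claim holds because $a$ takes values in $C$ and $P_\nu$ has the same null sets as $\nu$.\qed
\end{proof}

The statistics of a single path are constrained, since every state is entered and left almost equally often. The next lemma shows that they still suffice to test admissibility. Its proof uses the construction of a chain from independent Poisson clocks; see e.g.~\cite[Chap.~6]{ethier}.

\begin{lemma}\label{lem:single}
Let $J=E$, and let $\nu$ be tempered. If $\Lambda_u(q^{n-\one}e^{-d\cdot q})\geq0$ for all $u$ and all complete paths, then $\nu$ is admissible.
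\end{lemma}

\begin{proof}
Fix $x\in\states$ and $\ell\in\{0,1\}$. The complete directed graph on $\states$ has an Euler circuit from $x$ to $x$. Traverse it $\ell+1$ times, spending a total time of one in each state. Then continue with an arbitrary path from $x$ of finite duration, with jump counts $k$ and occupation times $t$. The result is a complete path, so~\eqref{eq:monomial} gives
\begin{equation}\label{eq:continuation}
\int\Bigl(h(u)+u\cdot\bigl(\ell\one+k-(\one+t)q\bigr)\Bigr)\,q^ke^{-t\cdot q}\,q^{\ell\one}e^{-|q|}\dd\nu\geq0.
\end{equation}

Let $\prob_q$ be the law of the chain with rate matrix $q$ that starts in $x$. We realise it with independent Poisson processes $Y_i$ of rates $q_i$: the process $Y_{yz}$ runs only while the chain is in $y$, and each of its jumps sends the chain to $z$. Thus $k_i=Y_i(t_i)$ at all times.

Let $\rho$ be a stopping time of the chain, let $G\subseteq\{\rho<\infty\}$ be an event determined by the path up to $\rho$, and evaluate $k$ and $t$ at $\rho$. On such events, $\prob_q$ has density $q^ke^{-t\cdot q}e^{t\cdot\one}$ with respect to $\prob_\one$. We multiply~\eqref{eq:continuation} by $e^{t\cdot\one}$ and integrate over $G$ with respect to $\prob_\one$. By Fubini's theorem,
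\begin{equation}\label{eq:stopped}
\int\prev_q\Bigl[\mathbb I_G\Bigl(h(u)+u\cdot\bigl(\ell\one+k-(\one+t)q\bigr)\Bigr)\Bigr]q^{\ell\one}e^{-|q|}\dd\nu\geq0,
\end{equation}
whenever this double integral converges absolutely. We use this twice.

\emph{There is no mass on the faces.} Take $\ell=0$, $i=(x,y)$ and $u=-\one_{\{i\}}$, so that $h(u)\leq-1$. Let $\rho$ be the time at which the occupation time of $x$ reaches $r>0$, and let $G\coloneqq\{\rho<\infty,\,k_i=0\}$. On $G$, the inner integrand equals $h(u)+(1+r)q_i$. As $\prob_q(G)\leq\prob_q(Y_i(r)=0)=e^{-rq_i}$, we obtain
\[
\int\prob_q(G)e^{-|q|}\dd\nu\leq\int(1+r)q_ie^{-rq_i}e^{-|q|}\dd\nu.
\]
The right-hand side tends to zero as $r\to\infty$, by dominated convergence. If $q_{xy}=0$ and $x$ is recurrent under $q$, then $\prob_q(G)=1$ for all $r$. These $q$ therefore form a null set. Every $q$ with a zero coordinate is of this kind for some pair $(x,y)$. This is clear if $q$ is irreducible; otherwise, take $x$ in a closed communicating class and $y$ outside it. Hence $\nu$ is carried by $\reals_{>0}^E$.

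\emph{Independent Poisson counts can be extracted.} Take $\ell=1$ and any $u$. Let $\rho$ be the first time at which all occupation times are at least $r>0$. For $k'\in\nats_0^E$, let $G\coloneqq\{\rho<\infty,\,Y(r)=k'\}$, which is determined by the path up to $\rho$.

Let $q\in\reals_{>0}^E$. The chain enters a given state from any other at a rate of at least $\min_iq_i$. On average, it leaves that state at most $r|q|$ times before it has spent time $r$ there. Consequently,
\[
\prev_q[\rho]\leq|\states|\Bigl(r+\frac{1+r|q|}{\min_iq_i}\Bigr).
\]
Consider the filtration generated by $Y_i$, initially enlarged with all the other clocks. The value of $t_i$ at $\rho$ is a stopping time for it, because $Y_i|_{[0,v]}$ and the other clocks determine the chain until $t_i$ exceeds $v$. This stopping time is integrable and at least $r$, and $Y(r)$ is known at time $r$. Optional stopping of the martingale $Y_i(v)-vq_i$ therefore gives
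\[
\prev_q[k_i]=q_i\prev_q[t_i]\leq q_i\prev_q[\rho]
\quad\text{and}\quad
\prev_q\bigl[\mathbb I_G(k_i-t_iq_i)\bigr]=\prob_q(G)(k'_i-rq_i).
\]
Since $q^\one\prev_q[\rho]$ is bounded by a polynomial in $q$, the integral in~\eqref{eq:stopped} converges absolutely. Moreover, $\prob_q(G)$ is a positive constant times $q^{k'}e^{-r|q|}$. So~\eqref{eq:stopped} becomes
\[
\int\Bigl(h(u)+u\cdot\one+u\cdot\bigl(k'-(1+r)q\bigr)\Bigr)q^{k'}e^{-(1+r)|q|}\,q^\one\dd\nu\geq0.
\]
This is Lemma~\ref{lem:admissible}(c) for the tempered measure $\nu'\coloneqq q^\one\nu$ and the set $\one+C$. Hence $\nu'(e^uW)\leq e^{h(u)+u\cdot\one}\nu'(W)$ for all $u$ and $W$. Because $\nu$ is carried by $\reals_{>0}^E$, we have $\nu=q^{-\one}\nu'$, and it follows that $\nu(e^uW)\leq e^{h(u)}\nu(W)$.\qed
\end{proof}

\subsection{Tangent Measures}

We now magnify the priors near $I$, in the manner of the tangent measures of~\cite{preiss}, except that the prior may change with the scale. We say that $\Pi$ is \emph{doubling} on $J$ if there are $K\geq2$, $N\in\nats$ and $\delta_0>0$ such that, for all $\pi\in\Pi$ and $\delta\in(0,\delta_0]$,
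\begin{equation}\label{eq:doubling}
\pi^J(2\delta U)\leq K\pi^J(\delta U)
\qquad\text{and}\qquad
\int\tau^N\dd\pi^J\leq K\pi^J(\delta_0U).
\end{equation}
The integral is positive because $\pi(\mathrm{int}(\Tset))>0$. Hence $\pi^J(\delta U)>0$ for all $\delta>0$, and we can define
\[
\nu_{\pi,\delta}(W)\coloneqq\frac{\pi^J(\delta W)}{\pi^J(\delta U)}.
\]
Let $(\delta_j)$ be a \emph{scale sequence}, that is, a sequence of positive numbers with limit zero. A \emph{tangent} along $(\delta_j)$ is a vague limit of a subsequence of $(\nu_{\pi_j,\delta_j})$, for some choice of $\pi_j\in\Pi$.

\begin{lemma}\label{lem:tangents}
Let $\Pi$ be doubling on $J$, let $(\delta_j)$ be a scale sequence, and let $\pi_j\in\Pi$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item The sequence $(\nu_{\pi_j,\delta_j})$ has a vaguely convergent subsequence. The tangents along $(\delta_j)$ are tempered and form a vaguely compact set.
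\item Suppose that $\nu_{\pi_j,\delta_j}\to\nu$. Consider an observation with $n\geq\one_J$ for which $P_\nu$ exists, and integers $m_j$ with $m_j\delta_j\to t_{\max}$. Then $P^{(m_j)}_{\pi_j}\to P_\nu$ weakly, and the means converge to the mean of $P_\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p\coloneqq\log_2K$, $\delta\leq\delta_0$ and $r\geq1$. If $r\delta\leq\delta_0$, repeated halving gives $\nu_{\pi,\delta}(rU)\leq Kr^p$. If $r\delta>\delta_0$, we combine this bound for the radius $\delta_0/\delta$ with the second inequality in~\eqref{eq:doubling}. In either case,
\begin{equation}\label{eq:growth}
\int_{rU}\tau(\delta q)^N\,\nu_{\pi,\delta}(\mathrm dq)\leq K^2r^p.
\end{equation}
The first bound gives a convergent subsequence, and shows that every tangent satisfies $\nu(rU)\leq Kr^p$. Also $\nu(U)\geq1$, because $U$ is compact. The vague topology is metrisable, so the set of tangents along $(\delta_j)$ is closed by a diagonal argument. Being locally uniformly bounded, it is compact.

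For~(ii), note that by~\eqref{eq:counts} the posterior distribution of $\theta/\delta_j$ is eventually proportional to $q^{n-\one_J}L_j(q)\,\nu_{\pi_j,\delta_j}(\mathrm dq)$, where
\[
L_j(q)\coloneqq\prod_{x\in\states}\Bigl(1-\delta_j\sum_{y\neq x}q_{xy}\Bigr)^{n^{(m_j)}_{xx}}.
\]
Since $\delta_jn^{(m_j)}_{xx}\to d_x$, we have $L_j\to e^{-d\cdot q}$ locally uniformly. With $c\coloneqq\min_xd_x/2$, we also have $L_j(q)\leq\tau(\delta_jq)^Ne^{-c|q|}$ on the support of $\nu_{\pi_j,\delta_j}$, for large $j$. If $g$ is continuous and of polynomial growth, then summing~\eqref{eq:growth} over dyadic shells shows that the tails of $\int gL_j\dd\nu_{\pi_j,\delta_j}$ are uniformly small. This integral thus converges to $\int ge^{-d\cdot q}\dd\nu$. The claim follows after normalisation, because $\delta_j/\delta^{(m_j)}\to1$.\qed
\end{proof}

We call $\Pi$ \emph{tame} on $J$ if it is doubling on $J$, all its tangents are admissible, and for every $u\in\reals^E$ there is a $u$-extremal tangent along every scale sequence. This notion links the two sides of Theorem~\ref{thm:main}.

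\begin{lemma}\label{lem:tame}
If $\Pi$ is $C$-regular on $J$, then it is tame on $J$. If $\Pi$ is tame on every $J'\supseteq J$, then it is $C$-regular on $J$.
\end{lemma}

\begin{proof}
Let $\Pi$ be $C$-regular on $J$. It is doubling by~\ref{R2} and by~\ref{R1} with $B=U$ and $\lambda=2\one$. Let $\nu$ be a tangent, and fix $u$. For all but countably many $\eta>0$, the hyperplanes $\{q_i=k\eta\}$, $k\in\nats$, are null for both $\nu$ and $\nu(e^u\,\cdot\,)$. For each cell $B$ of such a grid, \ref{R1} gives $\nu(e^uB)\leq e^{h(u)}\nu(B)$. Approximating non-negative continuous functions of compact support by step functions on these grids, we obtain Lemma~\ref{lem:admissible}(a). So $\nu$ is admissible.

Next, fix $u$, a scale sequence and $r\in\nats$. Choose priors that asymptotically attain the supremum in~\ref{R1} along this sequence, for $B=rU$ and $\lambda=e^u$. Let $\nu_r$ be a resulting tangent. Boxes are continuity sets of $\nu_r$ by Lemma~\ref{lem:properties}(i), so $\nu_r(e^urU)=e^{h(u)}\nu_r(rU)$. The non-negative measure $e^{h(u)}\nu_r-\nu_r(e^u\,\cdot\,)$ therefore vanishes on $rU$. By Lemma~\ref{lem:tangents}(i), a subsequence of $(\nu_r)$ converges to a tangent along the same scale sequence, and this tangent is $u$-extremal. Hence $\Pi$ is tame on $J$.

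For the second claim, \ref{R2} is immediate from~\eqref{eq:doubling}. To prove~\ref{R1}, fix a box $B$ and $\lambda=e^u$. Let $F\coloneqq\{i\notin J:\underline b_i>0\}$, $J'\coloneqq J\cup F$ and $g(q)\coloneqq q^{-\one_F}\mathbb I_B(q)$. With $\nu_{\pi,\delta}$ now formed for $J'$,
\[
\frac{\pi^J(\delta\lambda B)}{\pi^J(\delta B)}=\lambda^{-\one_F}\,\frac{\int g(q/\lambda)\,\nu_{\pi,\delta}(\mathrm dq)}{\int g(q)\,\nu_{\pi,\delta}(\mathrm dq)}.
\]
The function $g$ is bounded and has compact support. If $\nu_{\pi_j,\delta_j}$ converges to a tangent $\nu$, then both integrals converge by Lemma~\ref{lem:properties}(i), and the denominator has a positive limit by Lemma~\ref{lem:properties}(ii). By admissibility, the limit of the right-hand side is at most
\[
\lambda^{-\one_F}\max_{\alpha\in C}\lambda^{\one_{J'}+\alpha}=\max_{\alpha\in C}\lambda^{\one_J+\alpha},
\]
with equality if $\nu$ is $u$-extremal. Every sequence $(\nu_{\pi_j,\delta_j})$ has a convergent subsequence, which gives the required bound on the upper limit in~\ref{R1}. Every scale sequence has a $u$-extremal tangent, which gives the matching bound on the lower limit.\qed
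\end{proof}

\subsection{Proofs of the Theorems}

\emph{Proof of Theorem~\ref{thm:main}.} We begin with sufficiency. Fix an observation with support $J$, and let $\Pi$ be $C$-regular, and hence tame, on $J$. By Lemmas~\ref{lem:tangents} and~\ref{lem:properties}(iii), every sequence $\hat q^{(m_j)}_{\pi_j}$ with $m_j\to\infty$ has a subsequence that converges to a point of $\est_C$. Moreover, every subsequence of $(\step)$ has a $u$-extremal tangent. Together, these facts give
\begin{equation}\label{eq:support}
\lim_{m\to\infty}\sup_{\pi\in\Pi}u\cdot\bigl(d\hat q^{(m)}_\pi-n\bigr)=\max_{\alpha\in C}u\cdot\alpha\qquad\text{for all }u\in\reals^E.
\end{equation}
So the support functions of $\est^{(m)}_\Pi$ converge to that of $\est_C$. This proves sufficiency in both parts, with convergence in the Hausdorff distance.

We prove necessity in four steps. In part~(i) we fix an arbitrary $J\subseteq E$, and in part~(ii) we take $J=E$. The word `observation' will refer to those observations for which convergence is assumed.

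\emph{Step 1: the form of $H$.} Consider a complete path, and stretch time by a factor $c>0$. This leaves the sampled paths unchanged, so it divides $\est^{(m)}_\Pi$ by $c$, while it replaces $d$ by $cd$. Comparing the two limits, we find that
\[
\est_H=\Bigl\{\frac{n+\alpha}{d+\beta/c}:(\alpha,\beta)\in H\Bigr\}\qquad\text{for all }c>0.
\]
Letting $c\to\infty$ gives $\est_H=\est_C$, where $C$ is the compact set of shapes that occur in $H$. As $\est_H$ is a limit of convex sets, $C$ is convex. Any $(\alpha,\beta)\in H$ now satisfies $(n_i+\alpha_i)/(d_i+\beta_i)\geq n_i/d_i$, that is, $n_i\beta_i\leq d_i\alpha_i$. Here $n_i\geq1$, and $d_i$ can be made arbitrarily small. So $\beta=0$ and $H=C\times\{0\}$. It follows that~\eqref{eq:support} holds for every observation.

\emph{Step 2: doubling.} In part~(i), every pair $(n,d)$ with $n\in\nats_0^E$ and $d=t\one$, $t>0$, belongs to an observation. To see this, take $R>|n|$ paths from each state, all constant before $t_{\max}\coloneqq t/R$, and let $n_{xy}$ of those from $x$ jump to $y$ at time $t_{\max}$. In part~(ii), an Euler circuit gives a complete path with $n=\one$. After rescaling time, we can thus in both cases fix an observation with $n=\one_J$ and $t_{\max}=1$. Let $R'$ be its number of paths.

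By~\eqref{eq:support}, there is some $c>0$ such that $|\hat q^{(m)}_\pi|\leq c$ for all large $m$ and all $\pi$. By Markov's inequality, the posterior probability of $\theta\in(2c/m)U$ is then at least $1/2$. The unnormalised posterior has density $\prod_xT(x,x)^{n^{(m)}_{xx}}$ with respect to $\pi^J$, and this density lies between $\tau^{R'm}$ and $1$. Since $\tau(\theta)\geq1-|\theta|$, we get
\[
2\pi^J\Bigl(\frac{2c}{m}U\Bigr)\geq\int\tau^{R'm}\dd\pi^J\geq\Bigl(1-\frac{8c|E|}{m}\Bigr)^{R'm}\pi^J\Bigl(\frac{8c}{m}U\Bigr)
\]
for all $\pi$ and all $m\geq m_0$. We take $m_0$ so large that the factor on the right is bounded away from zero for $m\geq m_0$. Every positive $\delta\leq\delta_0\coloneqq2c/m_0$ lies in $[2c/m,4c/m]$ for some $m\geq m_0$. Hence~\eqref{eq:doubling} holds with $N=R'm_0$ and a suitable $K$.

\emph{Step 3: admissibility.} Let $\nu=\lim_j\nu_{\pi_j,\delta_j}$ be a tangent, and consider any observation with $n\geq\one_J$. If $P_\nu$ exists, then Lemma~\ref{lem:tangents}(ii) with $m_j\coloneqq\lceil t_{\max}/\delta_j\rceil$ shows that its mean lies in $\est_C$. By~\eqref{eq:monomial}, this means that
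\[
\Lambda_u\bigl(q^{n-\one_J}e^{-d\cdot q}\bigr)\geq0\qquad\text{for all }u\in\reals^E.
\]
If $P_\nu$ does not exist, then the left-hand side is zero, again by~\eqref{eq:monomial}. In part~(i), the observations constructed in Step~2 now give Lemma~\ref{lem:admissible}(c). In part~(ii), Lemma~\ref{lem:single} applies. In both cases $\nu$ is admissible.

\emph{Step 4: extremal tangents.} Fix $u$ and a scale sequence $(\delta_j)$. Use the observation with $n=\one_J$ from Step~2, and let $m_j\coloneqq\lceil1/\delta_j\rceil$. By~\eqref{eq:support}, there are $\pi_j\in\Pi$ with $u\cdot(d\hat q^{(m_j)}_{\pi_j}-n)\to\max_{\alpha\in C}u\cdot\alpha$. Any subsequential limit of $(\nu_{\pi_j,\delta_j})$ is then $u$-extremal, by Lemmas~\ref{lem:tangents}(ii) and~\ref{lem:properties}(iii).

Thus $\Pi$ is tame on every $J$ in part~(i), and on $E$ in part~(ii). Lemma~\ref{lem:tame} completes the proof.\qed

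\medskip
\noindent\emph{Proof of Theorem~\ref{thm:posteriors}.} Let $J$ be the support of the observation. By Lemmas~\ref{lem:tangents} and~\ref{lem:tame}, every sequence of posteriors $P^{(m_j)}_{\pi_j}$ with $m_j\to\infty$ has a subsequence that converges weakly, together with its means, to $P_\nu$ for some admissible $\nu$. We also know from the previous proof that $\est^{(m)}_\Pi\to\est_C$ in the Hausdorff distance.

(i) Let $V_m$ be the closure of $\{\hat q^{(m)}_\pi:\pi\in\Pi\}$. These sets are uniformly bounded, so every subsequence has a further subsequence with a compact Hausdorff limit $V$. Since $\operatorname{conv}V=\est_C$, the set $V$ contains the extreme point $(n+\alpha)/d$ of $\est_C$. The distance from this point to $V_m$ therefore tends to zero, which proves that the $\pi_m$ exist.

Let $P_\nu$ be a subsequential limit of $P^{(m)}_{\pi_m}$ as above. Then $\bar a=\alpha$ by Lemma~\ref{lem:properties}(iii). As $a$ takes values in $C$ and $\alpha$ is extreme, $a=\alpha$ almost surely. Apply~\eqref{eq:stein} to $g=e^{-v\cdot q}$, with $v\in\reals_{\geq0}^E$. For the Laplace transform $L$ of $P_\nu$, this gives
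\[
(d_i+v_i)\,\partial_iL(v)=-(n_i+\alpha_i)L(v).
\]
Hence $L(v)=\prod_i(1+v_i/d_i)^{-(n_i+\alpha_i)}$, so $P_\nu=\Gamma_\alpha$ and the whole sequence converges.

(ii) Let $\kappa_-$ and $\kappa_+$ be the minimum and maximum of $\sum_{i\in F}(n_i+\alpha_i)$ over $\alpha\in C$. We claim that, for admissible $\nu$, the law of $S$ under $P_\nu$ lies stochastically between $\mathrm{Gamma}(\kappa_-,1)$ and $\mathrm{Gamma}(\kappa_+,1)$. We use Stein's equation for the Gamma distribution~\cite{luk}. Put $\kappa(q)\coloneqq\sum_{i\in F}(n_i+a_i(q))\in[\kappa_-,\kappa_+]$. Summing~\eqref{eq:stein} over $i\in F$ for $g=f(S)$ gives
\begin{equation}\label{eq:steinS}
\int\bigl(Sf'(S)+(\kappa(q)-S)f(S)\bigr)\dd P_\nu=0
\end{equation}
for smooth $f$ such that $f$ and $f'$ are bounded on $\reals_{\geq0}$. If $\kappa_-=0$, the lower bound is trivial. If $\kappa_+=0$, then $f=1$ shows that $S=0$ almost surely.

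Now let $\gamma\in\{\kappa_-,\kappa_+\}$ be positive. Let $\psi$ be smooth, bounded and non-decreasing, with mean $\bar\psi$ under $\mathrm{Gamma}(\gamma,1)$. The smooth function
\[
f(z)\coloneqq\int_0^1\bigl(\bar\psi-\psi(zy)\bigr)y^{\gamma-1}e^{z(1-y)}\dd y
\]
satisfies, for $z>0$,
\[
f(z)=z^{-\gamma}e^z\int_z^\infty\bigl(\psi(w)-\bar\psi\bigr)w^{\gamma-1}e^{-w}\dd w.
\]
Hence, on $\reals_{\geq0}$, it is non-negative, it is $O(1/z)$ at infinity, and it solves $zf'+(\gamma-z)f=\bar\psi-\psi$. In particular, $f$ and $f'$ are bounded there. By~\eqref{eq:steinS},
\[
\bar\psi-\int\psi(S)\dd P_\nu=\int\bigl(\gamma-\kappa(q)\bigr)f(S)\dd P_\nu.
\]
This is non-negative for $\gamma=\kappa_+$ and non-positive for $\gamma=\kappa_-$, which proves the claim.

For $z>0$ we have $P_\nu(S=z)=0$ by Lemma~\ref{lem:properties}(i). Every accumulation point of a sequence $P^{(m)}_{\pi_m}(S\leq z)$ therefore lies between the values at $z$ of the two Gamma distribution functions. These values are the minimum and the maximum in the statement, because $S$ has law $\mathrm{Gamma}(\sum_{i\in F}(n_i+\alpha_i),1)$ under $\Gamma_\alpha$. Both are attained in the limit by~(i), since $\kappa_-$ and $\kappa_+$ are attained at extreme points of $C$.\qed

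\medskip
\noindent\emph{Proof of Theorem~\ref{thm:rate}.} The rows are independent under both distributions. The total variation distance is thus at most the sum, and at least the maximum, of the distances for the individual rows. Fix $x$, and write $\delta\coloneqq\step$, $M\coloneqq M_x$ and $\kappa\coloneqq\sum_{y\neq x}(n_{xy}+\alpha_{xy})\in(0,\sigma_x)$.

Under both distributions, the total rate $\sum_{y\neq x}q_{xy}$ is independent of the proportions in which it is divided, and these proportions have the same Dirichlet law. The distance for row $x$ therefore equals the distance between the two laws of the total rate. One of these is $\mathrm{Gamma}(\kappa,d_x)$. The other is the law of $Z/\delta$, where $Z$ has a $\mathrm{Beta}(\kappa,M+1-\kappa)$ distribution.

Following Diaconis and Freedman~\cite{diaconis87}, we bound a density ratio. The density of $MZ$ with respect to $\mathrm{Gamma}(\kappa,1)$ is
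\[
\frac{\Gamma(M+1)}{\Gamma(M+1-\kappa)M^\kappa}\Bigl(1-\frac zM\Bigr)^{M-\kappa}e^z\qquad\text{for }0<z<M,
\]
and zero elsewhere. Its maximum $r$ is attained at $z=\kappa$, and $\log r=\phi(M)-\phi(M-\kappa)$, where $\phi(v)\coloneqq\log\Gamma(v+1)+v-v\log v$. The standard bound $(\log\Gamma)'(v)<\log v-1/(2v)$ gives $\phi'(v)<1/(2v)$, so $r\leq(1-\kappa/M)^{-1/2}$. Hence the law of $Z/\delta$ is within distance $1-1/r\leq\kappa/M$ of $\mathrm{Gamma}(\kappa,\delta M)$.

The derivative of the $\mathrm{Gamma}(\kappa,\beta)$ density at $z$ with respect to $\log\beta$ is $\kappa-\beta z$ times that density. Its $L^1$-norm is at most $\sqrt\kappa$, by the Cauchy--Schwarz inequality. So $\mathrm{Gamma}(\kappa,\delta M)$ is within distance $\frac12\sqrt\kappa\,|\log(\delta M/d_x)|$ of $\mathrm{Gamma}(\kappa,d_x)$. This proves the upper bound, which is $O(1/m)$ by~\eqref{eq:counts}.

For the lower bound, let $\ell_m$ be the logarithm of the density of $Z/\delta$ with respect to $\mathrm{Gamma}(\kappa,d_x)$. By~\eqref{eq:counts}, there is some $c>0$ such that, for all large $m$,
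\[
\ell_m''(z)=-\frac{(M-\kappa)\delta^2}{(1-\delta z)^2}\leq-\frac{4c}{m}\qquad\text{for all }z\in[1,4].
\]
Thus $\ell_m(z)-2\ell_m(z+1)+\ell_m(z+2)\leq-4c/m$ for all $z\in[1,2]$. It follows that $|\ell_m|\geq c/m$, and hence $|e^{\ell_m}-1|\geq1-e^{-c/m}$, on a subset of $[1,4]$ of Lebesgue measure at least one. The $\mathrm{Gamma}(\kappa,d_x)$ density is bounded away from zero on $[1,4]$, so the distance is at least a positive constant times $1/m$.\qed

\end{document}
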